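\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\alg}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Link between Light Codes and Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On how many labelings of a fixed sample, with given class sizes, can one
learning algorithm make at most $W$ leave-pair-out cross-validation errors?
Pahikkala et al.\ identified this number with the largest size of a $W$-light
constant weight code, computed it when one class has one or two members, and
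bounded it in general. We give a short, self-contained proof of all these
results. The simplification comes from tied predictions. A single tie-breaking
step proves the identity for algorithms with ties, which the original argument
leaves out, and it also supplies every orientation needed for the lower bounds.
The exact values then follow from one count and one exchange of edges, with no
parity cases. As a by-product, we obtain a closed-form $p$-value that is valid
for every learning algorithm.
\end{abstract}

\section{Introduction}

A small cross-validation error is evidence of learning only if random labels
would rarely produce it. \citet{pahikkala2021} studied how often they can do so
in \textbf{leave-pair-out cross-validation} (LPOCV), which estimates the area
under the ROC curve by hiding each positive--negative pair in turn and checking
whether the algorithm ranks it correctly (see \citealp{airola2011}). Their main
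theorem concerns the labelings of $n$ data with $w$ positives. The largest
number of these on which one algorithm makes at most $W$ errors is $L(W,n,w)$,
the largest size of a \textbf{$W$-light constant weight code}. Such a code is a
set of vertices that have outdegree at most $W$ in some orientation of the
Johnson graph, the term ``light'' coming from \citet{asahiro2015}. For $W=0$
these are the classical codes of minimum distance four. The same authors
determined $L(W,n,w)$ for $w=1,2$. They also extended to light codes the upper
bounds of \citet{johnson1962} and the construction of \citet{bose1982} and
\citet{graham1980}. We collect these statements in Theorem~\ref{main}. Theirs is
the only earlier proof known to us.

That proof reads a learning algorithm as an orientation of the Johnson graph.
The same reading of leave-one-out prediction underlies the \textbf{one-inclusion
graph} of \citet{haussler1994}, surveyed by \citet{dughmi2025}, and we keep it.
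However, LPOCV charges half an error for a \textbf{tie}, and a tie gives its
edge no direction.

\begin{example}\label{tieexample}
Take two data, one from each class. The Johnson graph is a single edge and has
two orientations. An algorithm has three options: it can rank the first datum
higher, rank the second higher, or tie them. The last option makes half an error
on both labelings, which no orientation reproduces.
\end{example}

Ties must therefore be handled in a proof of the full theorem, and handling them
shortens everything that follows. They can always be broken so that each error
count is at worst rounded up to an integer. To show that a code is light, it
then suffices to run the algorithm that adds up the code words agreeing with the
training labels, and to count its ties.

The individual tools are classical. Balancing an orientation by pairing the
edges at each vertex is folklore (see, e.g., \citealp{maus2026}), and
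\citet{pahikkala2021} obtain balanced orientations by induction for use in their
lower bounds. Our counting lemma extends their Cauchy--Schwarz argument for
$w=2$. For $w\le n/2$ it is also the Johnson graph case of the eigenvalue bound
of \citet[Theorem~2.1.4]{haemers1979}; see \citet{evans2022}. Evening out
degrees by moving edges is likewise standard (see, e.g., \citealp{baird2010}).
Our contribution is the arrangement of these tools, and we assume none of the
cited results.

Section~\ref{prelim} gives the definitions, and Section~\ref{analysis} contains
the whole proof. Section~\ref{critical} derives the $p$-values, and
Section~\ref{disc} compares the proof with the original one.

\section{Preliminaries}\label{prelim}

\subsection{Notation and Basic Definitions}

Throughout, $0<w<n$ and $W\ge0$ are integers. Let $S(n,w)$ be the set of binary
words of length $n$ with $w$ ones. We identify a word with the set of positions
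of its ones when convenient. Let $A(n,4,w)$ be the largest size of a subset of
$S(n,w)$ whose words are at pairwise Hamming distance at least four.

\begin{definition}[Johnson graph and light codes]
The graph $J(n,w)$ has vertex set $S(n,w)$ and joins the words at Hamming
distance two. A set $C\subseteq S(n,w)$ is \emph{$W$-light} if some orientation
of $J(n,w)$ gives every word of $C$ outdegree at most $W$. The largest size of
such a set is $L(W,n,w)$. For the one-vertex graphs we put
$L(W,n,0)=L(W,n,n)=1$.
\end{definition}

\subsection{Leave-Pair-Out Cross-Validation}

A \textbf{training set} is a word of $S(n,w)$ in which a one and a zero have
been hidden. It has exactly two completions in $S(n,w)$, and they are adjacent.
Conversely, hiding the positions in which two adjacent words differ gives a
training set. Thus the training sets are the edges of $J(n,w)$.

As in \citet{pahikkala2021}, the inputs are fixed and are distinguished by their
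indices, and algorithms are deterministic and indifferent to the order of the
training data. A \textbf{learning algorithm} $\alg$ is therefore any map that
assigns to each training set $e$ a vector of predictions $f_e\in\mathbb{R}^n$.

\begin{definition}[LPOCV]
If $e$ arises from $\bb$ by hiding $\bb_i=1$ and $\bb_j=0$, let
\[
k_\alg(\bb,e)=
\begin{cases}
0&\text{if }f_e(i)>f_e(j),\\
1/2&\text{if }f_e(i)=f_e(j),\\
1&\text{if }f_e(i)<f_e(j).
\end{cases}
\]
The LPOCV error of $\alg$ on $\bb$ is $U_\alg(\bb)=\sum_{e\ni\bb}k_\alg(\bb,e)$.
\end{definition}

The two ends of an edge share $f_e$ and have opposite hidden labels. Hence an
edge either costs $1$ at one end and $0$ at the other, or it is \textbf{tied}
and costs $1/2$ at both.

\section{Combinatorial Analysis of LPOCV Errors}\label{analysis}

We prove the link (a) in Section~\ref{linksection}, parts (b) and (c) in
Section~\ref{boundsection}, and part (d) in Section~\ref{sumsection}.

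\begin{theorem}[\citealp{pahikkala2021}]\label{main}\leavevmode
\begin{enumerate}
\item[(a)] We have
\[
\max_\alg\bigl|\{\bb\in S(n,w):U_\alg(\bb)\le W\}\bigr|=L(W,n,w),
\]
and for $W=0$ this number is $A(n,4,w)$.
\item[(b)] We have $L(W,n,w)=L(W,n,n-w)$, and
\begin{align*}
L(W,n,1)&=\min(2W+1,\,n),\\
L(W,n,2)&=\min\left(\left\lfloor\frac{(W+1)n}{2}\right\rfloor,\binom n2\right).
\end{align*}
\item[(c)] The number $L(W,n,w)$ is at most each of
\[
\left\lfloor\frac nw\,L(W,n-1,w-1)\right\rfloor
\quad\text{and}\quad
\left\lfloor\frac n{n-w}\,L(W,n-1,w)\right\rfloor.
\]
\item[(d)] If $n\ge4W$, then $L(W,n,w)\ge\binom nw/(n-2W)$.
\end{enumerate}
\end{theorem}

\subsection{Light Codes and Tied Predictions}\label{linksection}

\begin{proposition}\label{link}
A set $C\subseteq S(n,w)$ is $W$-light if and only if some algorithm $\alg$ has
$U_\alg(\bb)\le W$ for all $\bb\in C$.
\end{proposition}

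\begin{proof}
Given an orientation, let $f_e$ be the word to which $e$ points. Then $e$ costs
$0$ at its head and $1$ at its tail, so $U_\alg$ is the outdegree.

Given an algorithm, direct each untied edge away from the end where it
costs~$1$. At each vertex, group the tied edges into pairs, leaving at most one
over. A tied edge has at most one partner at each end, so following partners
splits the tied edges into open and closed trails. Direct the edges along these
trails. In each pair, one edge now enters the common vertex and the other leaves
it. A word $\bb$ with $s$ edges of cost $1$ and $t$ tied edges thus has
outdegree at most $s+\lceil t/2\rceil=\lceil U_\alg(\bb)\rceil$. This is at most
the integer $W$ whenever $U_\alg(\bb)\le W$.
\end{proof}

\begin{corollary}\label{sparse}
If every word of $C$ has at most $2W$ neighbors in $C$, then $C$ is $W$-light.
If $C$ is $W$-light, then at most $W|C|$ edges lie inside $C$.
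\end{corollary}

\begin{proof}
Let $f_e$ be the vector sum of those ends of $e$ that belong to $C$. At
$\bb\in C$, an edge costs $1/2$ if its other end is in $C$, and $0$ otherwise.
So $U_\alg(\bb)$ is half the number of neighbors of $\bb$ in $C$, and
Proposition~\ref{link} applies. For the second claim, each edge inside $C$
counts toward the outdegree of a word of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Maximize $|C|$ in Proposition~\ref{link}. By Corollary~\ref{sparse}, a set is
$0$-light exactly when no two of its words are at distance two. Distances in
$S(n,w)$ are even, so $L(0,n,w)=A(n,4,w)$.
\end{proof}

\begin{remark}\label{tieremark}
\citet{pahikkala2021} deduce (a) from a bijection between orientations and
algorithms, two algorithms being identified when they have the same $k_\alg$.
For algorithms without ties, the two constructions in Proposition~\ref{link} are
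mutually inverse and give this bijection. Example~\ref{tieexample} shows that it
fails when ties are allowed. It also shows that $W$ must then be an integer: at
$W=1/2$ the two sides of (a) would be $2$ and $1$.
\end{remark}

\subsection{Bounds for the Size of Light Codes}\label{boundsection}

\begin{lemma}\label{count}
Let $t\ge0$ be real. If at most $t|C|$ edges lie inside $C\subseteq S(n,w)$,
then
\[
|C|\le\frac{2t+w}{w^2}\binom n{w-1}=\frac{2t+w}{w(n-w+1)}\binom nw .
\]
\end{lemma}

\begin{proof}
For each set $T$ of $w-1$ positions, let $d_T$ count the words of $C$ that
contain $T$. Each word contains $w$ such sets. Two distinct words share exactly
one if they are adjacent, and none otherwise. Hence $\sum_T d_T=w|C|$ and
$\sum_T d_T(d_T-1)\le2t|C|$. By the Cauchy--Schwarz inequality,
\[
w^2|C|^2\le\binom n{w-1}\sum_Td_T^2\le\binom n{w-1}(2t+w)|C|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
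Complementing the words is an isomorphism from $J(n,w)$ to $J(n,n-w)$, which
gives the symmetry. Let $m$ be the value claimed for $w=1$ or $w=2$.
Corollary~\ref{sparse} and Lemma~\ref{count}, together with
$L(W,n,w)\le\binom nw$, give $L(W,n,w)\le m$. By Corollary~\ref{sparse}, it
remains to find $m$ words, each adjacent to at most $2W$ of the others. For
$w=1$, any $m$ words will do.

For $w=2$, view the words as the edges of a simple graph on $\{1,\dots,n\}$, and
choose $m$ edges so that the sum of the squared degrees is least. The average
degree is at most $W+1$. So if a vertex $u$ had degree $d_u\ge W+2$, another
vertex $v$ would have degree $d_v\le W$, and some neighbor $x\ne v$ of $u$ would
not be adjacent to $v$. Replacing $ux$ by $vx$ would lower the sum by
$2(d_u-d_v-1)>0$. Thus all degrees are at most $W+1$, and each chosen edge meets
at most $2W$ others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
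This is Johnson's double count. Let $C$ be $W$-light. The words with a one in a
given position induce a copy of $J(n-1,w-1)$, and restricting an orientation
raises no outdegree. So at most $L(W,n-1,w-1)$ of them lie in $C$. Summing over
the positions gives $w|C|\le nL(W,n-1,w-1)$. Counting zeros in the same way
gives $(n-w)|C|\le nL(W,n-1,w)$.
\end{proof}

\subsection{Checksum Construction}\label{sumsection}

We use the extended Bose--Rao code of \citet{pahikkala2021}, taken over the
integers.

\begin{proof}[Proof of Theorem~\ref{main}(d)]
Put $q=n-2W$, so that $n\le2q$. Classify the words by their checksum
$\sum_{i\in\bb}i$ modulo $q$. A largest class $C$ has at least $\binom nw/q$
words. Adjacent words of $C$ differ in two positions that are congruent modulo
$q$, hence in one of the pairs $\{i,i+q\}$ with $1\le i\le2W$. Each word of $C$
therefore has at most $2W$ neighbors in $C$, and Corollary~\ref{sparse} applies.
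\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Critical Values}\label{critical}

Under the \textbf{null hypothesis}, the labeling $Y$ is uniform on $S(n,w)$.
Part (a) of Theorem~\ref{main} then says that
\[
\max_\alg\operatorname{P}\bigl(U_\alg(Y)\le W\bigr)=L(W,n,w)\Big/\binom nw .
\]
A statistic $p$ is a \textbf{valid $p$-value} if
$\operatorname{P}(p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ under this
hypothesis.

\begin{corollary}
For $t\ge0$, let
\[
g_1(t)=L(\lceil t\rceil,n,w)\Big/\binom nw,\qquad
g_2(t)=\min\left(1,\frac{2t+w}{w(n-w+1)}\right).
\]
For every algorithm $\alg$, both $g_1(U_\alg(Y))$ and $g_2(U_\alg(Y))$ are valid
$p$-values.
\end{corollary}

\begin{proof}
The set $C=\{\bb:U_\alg(\bb)\le t\}$ is $\lceil t\rceil$-light by
Proposition~\ref{link}. Each edge inside $C$ costs $1$ in total at its two ends,
so there are at most $t|C|$ such edges, and Lemma~\ref{count} applies. Thus
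$\operatorname{P}(U_\alg(Y)\le t)\le g(t)$ for both $g=g_1$ and $g=g_2$. If the
event $g(U_\alg(Y))\le\alpha$ is nonempty, let $t$ be the largest value of
$U_\alg(Y)$ on it. The event then has probability at most $g(t)\le\alpha$.
\end{proof}

For example, with $100$ data in each class, $g_2$ rejects at level $0.05$ when
at most $202$ errors are made on the $10{,}000$ pairs. For comparison, iterating
the first bound in (c) down to weight two and dropping the floors gives
$\operatorname{P}(U_\alg(Y)\le W)\le(W+1)/(n-w+1)$, which allows four errors.

\section{Discussion and Conclusions}\label{disc}

We have proved the link between LPOCV and light codes, with ties included,
together with the exact values and bounds that accompany it. Three ingredients
are the same as in \citet{pahikkala2021}: reading an untied prediction as an
arc, Johnson's double count, and the checksum code. In particular, for
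algorithms without ties the link is a direct translation in both proofs, and our
only saving there is to compare error counts without passing through equivalence
classes.

The substantial savings lie in the remaining steps. The original proof obtains
orientations in three ways: by an induction on circuits and forests, by a cyclic
tournament, and by a cyclic orientation of the line graph of $K_n$. Here
Proposition~\ref{link} replaces all three, through the tie-breaking step that
the full statement of the link calls for anyway. The separate upper bound
arguments for weights one and two become the single count of Lemma~\ref{count},
which covers every weight. Finally, the three constructions for weight two,
chosen according to the parities of $n$ and $W$, are replaced by moving one
edge.

We have not determined $L(W,n,w)$ in general. Already for $W=0$, that is the
classical problem of finding $A(n,4,w)$.

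\end{document}
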